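\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\bigskip\centerline{\textbf{#1}}\nopagebreak\medskip}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}

\title{\textbf{Optimal Inertia in Mirror Descent:\\ a Criterion in Continuous Time and\\ Exact Constants in Stochastic Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which inertia parameters $\mu_t$ are optimal in the inertial mirror descent (IMD) of A.V.~Nazin, where $\mu_t=t$ was selected under the constraint $\dot\mu_t\le1$.
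In continuous time, the best possible bound $V(x^*)/t$ holds for all convex objectives and all mirror maps if and only if $(t-\mu_t)/t^2$ is nonnegative and nonincreasing.
The constraint $\dot\mu_t\le1$ is thus neither necessary nor sufficient.
For the discrete stochastic algorithm we find the worst-case error, with its exact leading constant, for a class of inertia sequences that ranges from $\mu_t=0$ to $\mu_t=t$.
We also prove that Nazin's constant is sharp, that no inertia improves it, and that only asymptotically uniform averaging weights attain it.
\end{abstract}

\head{1. The choice of inertia in continuous time}

Take a differentiable convex function $f$ on $\RR^N$ with a minimum point $x^*$, and put $f^*=f(x^*)$.
Take also a differentiable convex function $W$ on $\RR^N$ with $W(0)=0$ and $\nabla W(0)=0$, and denote its conjugate by $V$.
The IMD method \cite{Nazin} is the system
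\begin{equation}\label{imd}
\dot\zeta=-\nabla f(x),\qquad \mu_t\dot x+x=\nabla W(\zeta),\qquad \zeta(0)=x(0)=0 .
\end{equation}
The inertia $\mu_t$ may be any positive, locally Lipschitz function of $t>0$.
Solutions are continuous for $t\ge0$ and continuously differentiable for $t>0$.

Let $C_\mu(T)\in[0,\infty]$ be the least constant such that
\[
f(x(T))-f^*\le C_\mu(T)\,V(x^*)
\]
for all $N,f,W$ with $V(x^*)<\infty$ and all solutions.
It is shown in \cite{Nazin} that $C_\mu(T)\le1/\mu_T$ when $\mu_0=0$ and $\dot\mu_t\le1$.
This estimate is smallest for $\mu_t=t$.
We look for all inertia functions that minimize $C_\mu$ itself.

Put
\[
A(t)=\exp\int_1^t\frac{ds}{\mu_s},\qquad h(t)=\frac{t}{A(t)} .
\]
Then $\dot h$ is locally Lipschitz, and
\begin{equation}\label{hder}
\dot h=-\frac{t-\mu_t}{\mu_tA},\qquad
\ddot h=\frac{t\dot\mu_t+t-2\mu_t}{\mu_t^2A}\quad\text{a.e.}
\end{equation}

\step{Upper bound.}
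Suppose that $h$ is nonincreasing and convex.
Write $z=\nabla W(\zeta)$ and $F=f(x)-f^*$.
Since $\mu_t\le t$, we have $A(0+)=0$, and so $A(t)x(t)=\int_0^tz\,dA$.
By convexity of $W$, the function
\[
K(t)=\int_0^t\big[W(\zeta(t))-W(\zeta(s))-\la z(s),\zeta(t)-\zeta(s)\ra\big]\,dA(s)
\]
is nonnegative. Its derivative is
\begin{equation}\label{Kder}
\dot K=A\,\la\dot\zeta,z-x\ra=-A\mu_t\dot F .
\end{equation}
As a Lyapunov function we take
\[
\mathcal L(t)=tF+W(\zeta)-\la\zeta,x^*\ra-\dot h\,K .
\]
Convexity of $f$ gives $\la\dot\zeta,z-x^*\ra\le-F-\mu_t\dot F$.
Hence, by \eqref{hder} and \eqref{Kder}, almost everywhere
\[
\dot{\mathcal L}\le(F+t\dot F)-(F+\mu_t\dot F)-(t-\mu_t)\dot F-\ddot hK=-\ddot hK\le0 .
\]

The factor $\dot h$ may be unbounded near $0$, so the initial value needs an argument.
The function $k=K/A$ is nonnegative and $k(0+)=0$.
By the mean value theorem there are $t_j\downarrow0$ with $\dot k(t_j)\ge0$.
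Since $\dot k=-\mu_t\dot F-k/\mu_t$, at these points
\[
0\le-\dot hK\le tk/\mu_t\le-t\mu_t\dot F=t\,\la\nabla f(x),x-z\ra\to0 .
\]
So $\mathcal L(t_j)\to0$, and $\mathcal L\le0$ everywhere. Therefore
\begin{equation}\label{upper}
tF(t)\le\la\zeta(t),x^*\ra-W(\zeta(t))\le V(x^*),\qquad t>0 .
\end{equation}

\step{Lower bounds.}
Now let $\mu$ be arbitrary and $N=1$.
Fix $0<s<T$ and $0<\eta<\min\{T-s,\,A(s)/A(T)\}$, and set
\[
W'(\zeta)=\min\{1,(\zeta-s)_+/\eta\},\qquad
\xi(t)=\frac1{A(t)}\int_0^tW'(r)\,dA(r).
\]
Since $W(\zeta)\ge(\zeta-s-\eta)_+$, we have $V(x)\le(s+\eta)x$ on $[0,1]$.
The function $\xi$ is nondecreasing and solves $\mu_t\dot\xi+\xi=W'(t)$.
Also $\xi(T)\le1-A(s)/A(T)$, with equality in the limit $\eta\to0$.

First take $f'(x)=\max\{-1,(x-1)/\eta\}$, so that $x^*=1$.
Then $\zeta(t)=t$ and $x=\xi$ solve \eqref{imd} on $[0,T]$, and $F(T)\ge1-\eta-\xi(T)$.
Letting $\eta\to0$ gives
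\begin{equation}\label{low1}
C_\mu(T)\ge\frac{A(s)}{sA(T)}=\frac1T\cdot\frac{h(T)}{h(s)} .
\end{equation}

In the second example the same trajectory runs up a steep wall just before time $T$.
For $0<\tau<T-s-\eta$ put
\[
g(t)=-1+\frac{2(T-s-\eta)}{\tau^2}\,(t-T+\tau)_+,\qquad \zeta(t)=-\int_0^tg(r)\,dr .
\]
The function $\zeta$ is concave, equals $t$ on $[0,T-\tau]$, and has $\zeta(T)=s+\eta$.
Hence $W'(\zeta(t))=W'(t)$ on $[0,T]$.
On $[T-\tau,T]$ we have $\dot\xi=(1-\xi)/\mu_t>0$, so we may define $f'(\xi(t))=g(t)$ there and extend $f'$ by constants on both sides.
This $f$ is convex, $f'$ is Lipschitz, and $0<x^*<\xi(T)$.
The pair $(\zeta,\xi)$ solves \eqref{imd} on $[0,T]$. Moreover,
\[
F(T)\ge\int_{T-\tau}^Tg\,\dot\xi\,dt\ \longrightarrow\ (T-s-\eta)\,\frac{1-\xi(T)}{\mu_T}\qquad(\tau\to0),
\]
while $V(x^*)\le(s+\eta)\xi(T)$. Letting $\eta\to0$ gives
\begin{equation}\label{low2}
C_\mu(T)\ge\frac{(T-s)A(s)}{s\,\mu_T\,(A(T)-A(s))} .
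\end{equation}

As $s\uparrow T$, the right side of \eqref{low2} tends to $1/T$.
Suppose now that $C_\mu(T)=1/T$ for all $T$.
By \eqref{low1}, $h$ is nonincreasing.
By \eqref{hder}, inequality \eqref{low2} rearranges to
\[
h(s)\ge h(T)-(T-s)\dot h(T),\qquad 0<s<T .
\]
So $(h(T)-h(s))/(T-s)$ is nondecreasing in $T>s$ for every $s$, which means that $h$ is convex.
Together with \eqref{hder} and \eqref{upper}, this proves the following criterion.

\begin{theorem}\label{th1}
Every inertia satisfies $C_\mu(T)\ge1/T$. Equality holds for all $T>0$ if and only if
\begin{equation}\label{crit}
\mu_t\le t\qquad\text{and}\qquad\dot\mu_t\ge\frac{2\mu_t}{t}-1\quad\text{a.e.},
\end{equation}
that is, if and only if $(t-\mu_t)/t^2$ is nonnegative and nonincreasing.
If \eqref{crit} fails, the bound $V(x^*)/t$ fails on a one-dimensional problem with Lipschitz $f'$ and $W'$.\hfill$\Box$
\end{theorem}

\begin{remark}\rm
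The criterion restricts $\dot\mu_t$ from below only.
It holds for $\mu_t=t/p$ with $p\ge1$, and for every nondecreasing $\mu_t\le t/2$, however steep in places.
For instance, $\mu_t=\min\{t/2,1\}$ is optimal, although the estimate $1/\mu_T$ does not even tend to zero.
In contrast, $\mu_t=\min\{t,1\}$ has $\dot\mu_t\le1$ and is not optimal: \eqref{low2} with $s\to0$ gives $C_\mu(2)\ge2/e>1/2$.\hfill$\Box$
\end{remark}

\begin{remark}\rm
Up to a change of time, \eqref{imd} with linear inertia is accelerated mirror descent \cite{KBB}, and $\dot\mu_t\le1$ is the ideal scaling condition of \cite{WWJ}.
Both papers obtain the bound $V(x^*)/\mu_t$.
The Euclidean case with linear inertia is the equation of \cite{SBC}, whose constants were sharpened in \cite{SRR}.
Identity \eqref{Kder} is a conservation law of Diakonikolas and Jordan \cite[Lemma~2.3]{DJ}, who use it to bound gradient norms.
The multiplier $-\dot h$, the two examples and the criterion appear to be new.\hfill$\Box$
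\end{remark}

\head{2. The stochastic problem}

Theorem~\ref{th1} leaves infinitely many optimal inertia functions. Noise will distinguish between them.
As in \cite{Nazin}, we minimize
\[
f(x)=\EE\,Q(x,Z)
\]
over a convex compact set $X\subset\RR^N$, where the loss $Q(\cdot,Z)$ is convex and nonnegative.
The space carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.
Independent copies $Z_1,Z_2,\dots$ of $Z$ supply subgradients $u_t(x)\in\partial_xQ(x,Z_t)$ such that
\begin{equation}\label{oracle}
\EE\,u_t(x)\in\partial f(x),\qquad\EE\|u_t(x)\|_*^2\le L^2,\qquad x\in X .
\end{equation}
Our aim is to compute the worst-case error of discrete IMD as a function of its inertia.

\head{3. Algorithm IMD with general inertia. Main results}

For a continuous convex proxy function $V:X\to\RR_+$ and $\beta>0$ let
\[
W_\beta(\zeta)=-\min_{x\in X}\{\la\zeta,x\ra+\beta V(x)\}.
\]

\noindent\textbf{Assumption (L).}
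\textit{For each $\beta>0$ the gradient $\nabla W_\beta$ exists and is Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$ with constant $1/(\alpha\beta)$.}
\medskip

This is the assumption of \cite{Nazin}. It holds whenever $V$ is $\alpha$-strongly convex \cite{Nes}.
Under it, the minimum above is attained exactly at $-\nabla W_\beta(\zeta)$.

Let $\beta_t=\beta_0\sqrt{t+1}$.
An inertia is now any sequence $\mu_t\ge0$ with $\mu_0=0$.
Starting from $\zeta_0=0$ and $x_0=z_0=-\nabla W_{\beta_0}(0)$, the algorithm computes, for $t\ge1$,
\begin{equation}\label{alg}
\zeta_t=\zeta_{t-1}+u_t(x_{t-1}),\quad z_t=-\nabla W_{\beta_t}(\zeta_t),\quad
\mu_t(x_t-x_{t-1})+x_t=z_t .
\end{equation}
The choice $\mu_t=t$ is the algorithm of \cite{Nazin}, and $\mu_t\equiv0$ is dual averaging \cite{Nes}.

Fix $L,\alpha,\beta_0,\overline V>0$ and a horizon $T\ge1$. Define
\[
\cE_T(\mu)=\sup\,\big(\EE f(x_T)-f^*\big).
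\]
The supremum runs over all dimensions, all problems of Section~2, and all proxy functions that satisfy (L) and have $V(x^*)\le\overline V$ at a minimum point $x^*$.
Introduce the weights
\[
A_t=\prod_{j=t+1}^T\frac{\mu_j}{1+\mu_j}\quad(-1\le t\le T),\qquad a_t=A_t-A_{t-1}.
\]
Then $A_{-1}=0$, $A_T=1$ and $x_T=\sum_{t=0}^Ta_tz_t$.
Put $w_t=(1-A_t)/(T-t)$ for $-1\le t<T$, put $w_T=w_{T-1}$, and let
\begin{equation}\label{B}
B_T(\mu)=\frac{\beta_0\overline V}{\sqrt{T+1}}+\frac{L^2}{\alpha\beta_0}\sum_{t=0}^T\frac{w_t}{2\sqrt{t+1}} .
\end{equation}

\noindent\textbf{Assumption (S).}
\textit{Either $\mu_t\equiv0$, or for every $t\ge1$ we have $\mu_t>0$ and, with $\Delta_t=\mu_{t+1}-\mu_t$,}
\[
\Delta_{t-1}\le1,\qquad\Delta_{t-1}\Delta_t-(1+2\mu_t)(\Delta_t-\Delta_{t-1})\le1 .
\]

\begin{remark}\rm
The last inequality is a discrete form of $\dot\mu^2-2\mu\ddot\mu\le1$, which says that $A(t)$ has nonpositive Schwarzian derivative.
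Examples are $\mu_t=t/p$ with $p\ge1$, the powers $\mu_t=t^q/2$ with $0<q\le1$, and the heavy ball inertia $\mu_t=\bar\mu\,[1-(1+1/\bar\mu)^{-t}]$ with $\bar\mu>0$.\hfill$\Box$
\end{remark}

\begin{theorem}\label{th2}
Under Assumption {\rm(S)}, $\cE_T(\mu)\le B_T(\mu)$ for every $T\ge1$.
\end{theorem}

The lower bound needs no assumption on the inertia.
We measure the distance of the weights from uniform ones by
\[
\delta_T(\mu)=\frac1{T+1}\sum_{t=0}^{T-1}\Big|A_t-\frac{t+1}{T+1}\Big| .
\]

\begin{theorem}\label{th3}
There is a sequence $\eps_T\to0$, depending only on $\alpha\beta_0^2\overline V/L^2$, such that every inertia satisfies
\begin{align}
\cE_T(\mu)&\ge(1-\eps_T)\,B_T(\mu),\label{lb1}\\
\cE_T(\mu)&\ge\frac{1-\eps_T}{\sqrt{T+1}}\left[\beta_0\overline V+\frac{L^2}{\alpha\beta_0}\Big(1+\frac{\delta_T(\mu)}4\Big)\right].\label{lb2}
\end{align}
Both bounds hold already for deterministic problems and the Euclidean norm.
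In particular, $\cE_T(\mu)/B_T(\mu)\to1$ uniformly over all inertia sequences satisfying {\rm(S)}.
\end{theorem}

\begin{Coro}\label{c1}
If $\mu_t=t/p$ with $p\ge1$, then
\[
\lim_{T\to\infty}\sqrt T\,\cE_T(\mu)=\beta_0\overline V+\frac{L^2}{\alpha\beta_0}\int_0^1\frac{1-r^{2p}}{1-r^2}\,dr .
\]
For integer $p$ the integral equals $1+\frac13+\dots+\frac1{2p-1}$.
\end{Coro}

\begin{Coro}\label{c2}
The constant $\beta_0\overline V+L^2/(\alpha\beta_0)$ of \cite[Theorem~1]{Nazin} is asymptotically exact for $\mu_t=t$.
No inertia has a smaller $\liminf\sqrt T\,\cE_T(\mu)$, even if it may depend on $T$.
If $\sqrt T\,\cE_T(\mu)$ tends to this constant, then $\delta_T(\mu)\to0$.
\end{Coro}

\begin{Coro}\label{c3}
If $\mu$ is nondecreasing, satisfies {\rm(S)}, and $\mu_T=o(T)$, then
\[
\cE_T(\mu)\sim\frac{L^2}{2\alpha\beta_0\sqrt T}\,\ln\frac{T}{1+\mu_T}\,.
\]
\end{Coro}

\begin{remark}\rm
The upper bounds of \cite{NS,Nazin,Cut,LLO} average the points $z_t$ with the same weights as the subgradients, which in \eqref{alg} means $\mu_t=t$.
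Lower bounds of order $\ln T/\sqrt T$, without matching constants, are known for Euclidean methods with no momentum \cite{HLPR} or constant momentum \cite{LLO}.
For the projected subgradient method, exact constants are known for the last iterate \cite{ZG} and for certain averages of the iterates \cite{ZZX}.
There the average is not fed back to the oracle.

Our upper bound uses comparison with earlier iterates, as in \cite{SZ} and, with weights, in \cite{ZG,LZ}.
Our lower bound uses a maximum of linear functions, as in \cite{NY,HLPR}, and constructs the proxy function together with the objective, as in \cite{DTAB}.
Its dimension is of order $T$.
For a fixed dimension or a particular proxy function the error may be smaller, and without (S) we do not claim that $B_T$ is an upper bound.\hfill$\Box$
\end{remark}

\head{4. Proofs}

Put $\lambda_s=w_s-w_{s-1}$ for $0\le s\le T$. The definition of $w$ gives
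\begin{equation}\label{wrec}
w_{s-1}-(T-s)\lambda_s=a_s,\qquad0\le s\le T .
\end{equation}

\begin{lemma}\label{lem1}
Let {\rm(S)} hold with $\mu\not\equiv0$, and put $\varphi_s=\lambda_s/a_s$.
Then $\varphi_0\ge\varphi_1\ge\dots\ge\varphi_T=0$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\rho_s=a_{s+1}/a_s=(1+\mu_s)/\mu_{s+1}$. Since
\[
(1+\rho_{s-1})\Big(1+\frac1{\rho_s}\Big)=4\,\frac{(1+2\mu_s-\Delta_{s-1})(1+2\mu_s+\Delta_s)}{(1+2\mu_s)^2-1},
\]
Assumption (S) gives $\rho_s\ge1$ and $(1+\rho_{s-1})(1+1/\rho_s)\ge4$.
Apply \eqref{wrec} at $s$ and at $s+1$ to express $w_s$ in two ways. With $k=T-s\ge1$ this gives
\begin{equation}\label{phirec}
1+(k+1)\varphi_s=\rho_s\,\big(1+(k-1)\varphi_{s+1}\big).
\end{equation}
In particular, $\varphi_{T-1}=(\rho_{T-1}-1)/2\ge0=\varphi_T$.

Suppose that $s\ge1$ and $\varphi_s\ge\varphi_{s+1}\ge0$, and let $\theta=\varphi_s/(1+k\varphi_s)$.
By \eqref{phirec}, $1+\theta\le\rho_s(1-\theta)$. Hence
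\[
1+2\theta\le\frac{4\rho_s}{1+\rho_s}-1\le\rho_{s-1}.
\]
Now \eqref{phirec} at $s-1$ gives $1+(k+2)\varphi_{s-1}=\rho_{s-1}(1+k\varphi_s)\ge1+(k+2)\varphi_s$.
The lemma follows by backward induction.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{th2}.}
For $0\le t\le T$, with $\beta_{-1}=0$, write
\[
g_t=u_{t+1}(x_t),\quad\nu_t=\frac{\|g_t\|_*^2}{2\alpha\beta_t},\quad
r_t=(\beta_t-\beta_{t-1})V(z_t)\ge0,\quad U_t=-W_{\beta_t}(\zeta_t).
\]
Put also $U_{T+1}=-W_{\beta_T}(\zeta_{T+1})$ and $r_{T+1}=0$.
The definition of $W_\beta$ and Assumption (L) give
\begin{equation}\label{onestep}
U_{t+1}-r_{t+1}\ge-W_{\beta_t}(\zeta_{t+1})\ge U_t+\la g_t,z_t\ra-\nu_t .
\end{equation}
Sum \eqref{onestep} over $0\le t\le T$. Since $U_0=r_0$ and $U_{T+1}\le\la\zeta_{T+1},x^*\ra+\beta_T\overline V$, we get
\begin{equation}\label{regstar}
\sum_{t=0}^T\big[\la g_t,z_t-x^*\ra+r_t\big]\le\beta_T\overline V+\sum_{t=0}^T\nu_t .
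\end{equation}
Concavity of $\beta_t$ gives $(\beta_T-\beta_s)V(z_s)\le(T-s)r_s$, and so
\[
U_{T+1}\le\la\zeta_{T+1},z_s\ra+\beta_TV(z_s)\le U_s+\sum_{t=s}^T\la g_t,z_s\ra+(T-s)r_s .
\]
Summing \eqref{onestep} over $s\le t\le T$ therefore yields
\begin{equation}\label{regs}
\sum_{t=s+1}^T\big[\la g_t,z_t-z_s\ra+r_t-r_s\big]\le\sum_{t=s}^T\nu_t .
\end{equation}

For a sequence $y$ of numbers or vectors define
\[
\Lambda_t(y)=w_{-1}y_t+\sum_{s=0}^{t-1}\lambda_s(y_t-y_s).
\]
By \eqref{wrec}, $\sum_{t=0}^T\Lambda_t(y)=\sum_{t=0}^Ta_ty_t$.
All $\lambda_s$ are nonnegative, by Lemma~\ref{lem1} or directly if $\mu\equiv0$.
Add \eqref{regstar} with weight $w_{-1}=1/(T+1)$ to the inequalities \eqref{regs} with weights $\lambda_s$.
Drop the term $\sum_t\Lambda_t(r)=\sum_ta_tr_t\ge0$ and take expectations. The result is
\begin{equation}\label{comb}
\sum_{t=0}^T\EE\,\la g_t,\Lambda_t(z-x^*)\ra\le B_T(\mu).
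\end{equation}

Now substitute $z_s=x_s+\mu_s(x_s-x_{s-1})$.
Then $\Lambda_t(z-x^*)$ becomes a linear combination of the vectors $x_s-x^*$, $s\le t$, whose coefficients sum to $w_{-1}$. So
\begin{equation}\label{cts}
\Lambda_t(z-x^*)=w_{-1}(x_t-x^*)+\sum_{s<t}c_{ts}(x_t-x_s).
\end{equation}
If $\mu\equiv0$, then $c_{ts}=\lambda_s$. Otherwise $a_sz_s=A_sx_s-A_{s-1}x_{s-1}$ gives
\[
c_{ts}=A_s(\varphi_s-\varphi_{s+1})\quad(s\le t-2),\qquad
c_{t,t-1}=A_{t-1}\varphi_{t-1}+\mu_tw_{t-1}.
\]
In both cases $c_{ts}\ge0$.

Let $F_s=\EE f(x_s)-f^*$ and $G_s=F_s+\mu_s(F_s-F_{s-1})$, with $G_0=F_0$.
The points $x_0,\dots,x_t$ do not depend on $Z_{t+1}$. So \eqref{oracle} and \eqref{cts} give
\[
\EE\,\la g_t,\Lambda_t(z-x^*)\ra\ge w_{-1}F_t+\sum_{s<t}c_{ts}(F_t-F_s)=\Lambda_t(G).
\]
The last equality is the linear identity \eqref{cts} with $F_s$ in place of $x_s-x^*$.
Finally, $\sum_t\Lambda_t(G)=\sum_t(A_tF_t-A_{t-1}F_{t-1})=F_T$, and \eqref{comb} completes the proof.\hfill$\Box$

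\medskip
For the lower bounds we may assume $L=\alpha=\beta_0=1$.
Indeed, take such a problem $(X,f,V)$ with $V(x^*)\le\alpha\beta_0^2\overline V/L^2$, and let $\kappa=L/(\alpha\beta_0)$.
The problem $(\kappa X,\,L\kappa f(\cdot/\kappa),\,\alpha\kappa^2V(\cdot/\kappa))$ is admissible for the original parameters.
Its iterates are multiplied by $\kappa$ and its errors by $L^2/(\alpha\beta_0)$.

Thus $\beta_t=\sqrt{t+1}$ from now on. Put
\[
n=T+1,\qquad m=\ln^2n,\qquad\underline d=\frac1{4\beta_T^3},\qquad
\bar d_j=\frac{\beta_{j+1}-\beta_j}{T+m-j}\quad(0\le j<T).
\]
Note that $\underline d\le\bar d_j$.
The next lemma builds one problem that serves for every inertia at once.

\begin{lemma}\label{lem2}
Fix $\eps\in(0,1/5)$, and put $\gamma=1-\eps$ and $c=\gamma^7$.
The following holds for all $T\ge T_0(\eps,\overline V)$.
Let $\Phi_0,\dots,\Phi_T$ have arithmetic mean $\bar\Phi=(\overline V+1)/\beta_T$ and increments $d_j=\Phi_{j+1}-\Phi_j\in[-\underline d,\bar d_j]$.
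Then $\Phi_s\ge\overline V/\beta_T$ for all $s$.
Moreover, there is an admissible deterministic problem with the Euclidean norm on which every inertia gives
\[
f(x_T)-f^*=c\sum_{s=0}^Ta_s\Phi_s .
\]
\end{lemma}

\noindent\textbf{Proof.}
We write $|\cdot|$ for the Euclidean norm.
All $O$ and $o$ terms refer to $T\to\infty$ and are uniform in $\Phi$ and in the indices.

\step{Step 1: the sequence $\Phi$.}
The bound $\Phi_s\ge\overline V/\beta_T$ follows from
\[
n(\bar\Phi-\Phi_s)=\sum_{j=s}^{T-1}(T-j)d_j-\sum_{j=0}^{s-1}(j+1)d_j
\le\beta_T-\beta_s+\frac{\beta_s^4}{8\beta_T^3}\le\beta_T .
\]
Let $R_t=\Phi_0+\dots+\Phi_{t-1}$ and $\tau=t/n$.
We have $R_t-t\bar\Phi=n^{-1}\sum_{i<t\le j}(\Phi_i-\Phi_j)\le t(n-t)\underline d$. Hence
\begin{equation}\label{R}
\frac{R_t}{\beta_t}\le\sqrt\tau\,\Big(\overline V+1+\frac{1-\tau}4\Big)
\le\min\big\{\overline V+1,\ (\overline V+2)\sqrt\tau\big\}.
\end{equation}
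Put $d_{-1}=\Phi_0$ and $D=\sum_{j=-1}^{T-1}|d_j|$.
Since $|d_j|\le\bar d_j\le1/(2\beta_j(T-j))$ for $j\ge0$, we have $D=O(\ln T/\sqrt T)$.

\step{Step 2: subgradients and mirror points.}
Let $M=\lceil\eps^{-2}\rceil$.
Take a Euclidean space with orthonormal basis $e_0,e_1,\dots$ and dimension $M\lceil n/M\rceil$.
Split the coordinates into consecutive blocks of length $M$.
Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each block, and set
\[
J=I-\Pi+\sqrt\eps\,\Pi,\qquad y_t=(e_0+\dots+e_{t-1})/\beta_t .
\]
Adjoin further orthonormal vectors $e'_{-1},\dots,e'_{T-1}$. For $0\le t\le T$ define
\begin{align*}
g_t&=\gamma J^{-1}e_t+\sqrt{\eps/D}\,\sum_{j=-1}^{t-1}\mathrm{sgn}(d_j)\sqrt{|d_j|}\;e'_j,\\
z_t&=-\gamma^2Jy_t+c\sqrt{D/\eps}\,\sum_{j=-1}^{t-1}\sqrt{|d_j|}\;e'_j,
\end{align*}
and $\zeta_t=g_0+\dots+g_{t-1}$.
Since $|J^{-1}e_t|^2\le1+1/(\eps M)\le1+\eps$, we have $|g_t|^2\le\gamma^2(1+\eps)+\eps\le1$. Also
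\begin{equation}\label{gram}
\la g_j,z_s\ra=
\begin{cases}
c\,\Phi_s,&j\ge s,\\
c\,\Phi_j-\gamma^3/\beta_s,&j<s .
\end{cases}
\end{equation}
The second value is strictly less than $c\,\Phi_s$, because $\Phi_j-\Phi_s\le1/(4\beta_T)$ and $\gamma^3>1/2$.

\step{Step 3: distances.}
The contraction $J$ does not affect \eqref{gram}, but it brings the points $z_t$ closer together. This leaves room for a strongly convex proxy function.
We measure the gain by
\[
\Gamma_{st}=\Gamma_{ts}=\tfrac12\gamma^3|y_s-y_t|^2-\tfrac12|z_s-z_t|^2 .
\]
Let $H=4M/\eps$. For $s<t$ put $\sigma=1-\beta_s/\beta_t\in(0,1)$. We claim that, for large $T$,
\begin{align}
\Gamma_{st}&\ge\eps\sigma/4&&\text{always},\label{G1}\\
\Gamma_{st}&\ge\gamma^6\sigma&&\text{if }\min\{s+1,\,t-s\}\ge H,\label{G2}\\
\Gamma_{st}&\ge\gamma^6/2&&\text{if }t+1\ge H(s+1).\label{G3}
\end{align}

Write $y=y_t-y_s$. Direct computation gives $|y|^2=2\sigma-\sigma^2/\beta_s^2\ge\sigma$ and $|Jy|^2=|y|^2-\gamma|\Pi y|^2$.
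The primed coordinates contribute to $|z_s-z_t|^2$ at most
\[
\frac D\eps\sum_{j=s}^{t-1}\bar d_j\le\frac{D\beta_T}{\eps m}\,\sigma=o(1)\,\sigma .
\]
Therefore
\[
\Gamma_{st}\ge\tfrac12\eps\gamma^3|y|^2+\tfrac12\gamma^5|\Pi y|^2-o(1)\,\sigma
\ge\eps\sigma/4+\tfrac12\gamma^5|\Pi y|^2,
\]
which proves \eqref{G1}.

The vector $\beta_ty_t$ is constant on every block except at most one, so $|(I-\Pi)y_t|\le\sqrt M/(2\beta_t)$.
Thus $|\Pi y|^2\ge2\sigma-2M/\beta_s^2$.
Since $\sigma\ge(t-s)/(2(t+1))$, the hypothesis of \eqref{G2} gives
\[
\frac{M}{\sigma\beta_s^2}\le\frac{2M}{s+1}+\frac{2M}{t-s}\le\eps .
\]
Hence $|\Pi y|^2\ge2\gamma\sigma$, which proves \eqref{G2}.

The coordinates $s,\dots,t-1$ of $y$ equal $1/\beta_t$, and at least $t-s-2M$ of them fill whole blocks.
Under the hypothesis of \eqref{G3} this gives $|\Pi y|^2\ge1-(1+2M)/H\ge\gamma$, which proves \eqref{G3}.

\step{Step 4: the proxy function.}
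Let $X$ be a closed ball containing $0,z_0,\dots,z_T$. Define
\[
\ell_t=\frac{\gamma^6\ln(t+1)}{2\ln n},\qquad v_t=\tfrac12\gamma^3|y_t|^2-\ell_t,
\]
\[
V_t(x)=v_t-\frac{\la\zeta_t,x-z_t\ra}{\beta_t}+\frac{|x-z_t|^2}2,\qquad V=\max_{0\le t\le T}V_t .
\]
The function $V$ is $1$-strongly convex, and $V\ge V_0\ge0$.
We show that $V(z_s)=v_s$ for all $s$.
By \eqref{gram}, for all $s$ and $t$,
\[
v_s-V_t(z_s)=\Gamma_{st}+\ell_t-\ell_s-P_{st},\qquad
P_{st}=\frac c{\beta_t}\sum_{s<j<t}(\Phi_j-\Phi_s),
\]
where the sum is empty if $s\ge t$. So it suffices to prove, for $s<t$,
\begin{equation}\label{two}
\Gamma_{st}\ge\ell_t-\ell_s\qquad\text{and}\qquad\Gamma_{st}+\ell_t-\ell_s\ge P_{st}.
\end{equation}

If $t+1\ge H(s+1)$, the first inequality follows from \eqref{G3}.
Otherwise $\ell_t-\ell_s\le\ln(\beta_t/\beta_s)/\ln n\le\sqrt H\,\sigma/\ln n$, and it follows from \eqref{G1}.

For the second inequality put $\omega=(t-s)/(T+m-s)\le1$. Then
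\[
P_{st}=\frac c{\beta_t}\sum_{j=s}^{t-1}(t-1-j)d_j
\le\frac{c\,\omega}{\beta_t}\sum_{j=s}^{t-1}(\beta_{j+1}-\beta_j)=c\,\omega\sigma .
\]
If $\omega\le\eps/4$, use \eqref{G1}.
If $\omega>\eps/4$, then $t\ge\eps T/4$ and $t-s\ge\eps m/4\ge H$ for large $T$.
In this case \eqref{G2} suffices when $s+1\ge H$.
When $s+1<H$, inequality \eqref{G3} applies and $\ell_t-\ell_s=\gamma^6/2-o(1)$, so $\Gamma_{st}+\ell_t-\ell_s\ge\gamma^6-o(1)\ge c$.
This proves \eqref{two}.

We now have $V\ge V_t$ with equality at $z_t$.
Hence $z_t$ minimizes $\la\zeta_t,x\ra+\beta_tV(x)$ on $X$, that is,
\begin{equation}\label{mirror}
z_t=-\nabla W_{\beta_t}(\zeta_t).
\end{equation}

\step{Step 5: the bound $V(0)\le\overline V$.}
Since $z_0$ is orthogonal to $z_t-z_0$, formula \eqref{gram} gives
\[
V_t(0)=cR_t/\beta_t-(\Gamma_{0t}+\ell_t)+\tfrac12|z_0|^2,\qquad|z_0|^2\le D^2/\eps=o(1).
\]
We always have $\Gamma_{0t}+\ell_t\ge0$.
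If $\sqrt{t/n}>\overline V/(\overline V+2)$, then \eqref{G3} gives $\Gamma_{0t}+\ell_t\ge\gamma^6-o(1)\ge c$.
By \eqref{R}, it follows that $V_t(0)\le c\overline V+o(1)\le\overline V$ for every $t$.

\step{Step 6: the objective.}
Let $Q(x,Z)=f(x)=\max\{0,\la g_0,x\ra,\dots,\la g_T,x\ra\}$, so that $x^*=0$ and $f^*=0$.
The oracle returns the active $g_j$ of least index, or $0$ if no $g_j$ is active.
This problem is admissible.

Suppose that the first $t$ answers were $g_0,\dots,g_{t-1}$.
By \eqref{mirror}, $x_t=\sum_{s\le t}p_sz_s$ is a convex combination with $p_t=1/(1+\mu_t)>0$.
By \eqref{gram}, $\la g_j,x_t\ra$ equals $c\sum_sp_s\Phi_s>0$ for $j\ge t$ and is strictly smaller for $j<t$.
So the next answer is $g_t$, and $f(x_t)=c\sum_sp_s\Phi_s$.
Induction up to $t=T$ proves the lemma.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem~\ref{th3}.}
The constant $c$ in Lemma~\ref{lem2} can be taken arbitrarily close to $1$, and $T_0$ does not depend on $\mu$ or $\Phi$.
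It remains to choose the increments $d_j$.
Summation by parts gives
\[
\sum_{s=0}^Ta_s\Phi_s=\bar\Phi+\sum_{j=0}^{T-1}d_j\Big(\frac{j+1}n-A_j\Big).
\]
Take $d_j=\pm\underline d$, with the sign of the bracket.
The right side becomes $(\overline V+1+\delta_T(\mu)/4)/\beta_T$, which proves \eqref{lb2}.

For \eqref{lb1} take $d_j=\bar d_j$, so that $\Phi_s\ge\overline V/\beta_T+\sum_{j=0}^{s-1}\bar d_j$.
By \eqref{B}, $B_T(\mu)=\sum_sa_s\Psi_s$, where
\[
\Psi_s=\frac{\overline V}{\beta_T}+\sum_{j=0}^{s-1}b_j+\frac{\mathbf 1_{\{s=T\}}}{2\beta_T},\qquad
b_j=\frac1{2\beta_j(T-j)} .
\]
For $m^2\le j\le T-m^2$ we have $\bar d_j/b_j\to1$ uniformly.
The terms $b_j$ with $j<m^2$ sum to $O(m/T)=o(\overline V/\beta_T)$.
The terms with $j>T-m^2$, together with the last term of $\Psi_s$, sum to $O(\ln m/\beta_T)$.
They occur only if $s>T-m^2$, and then $\Psi_s\ge(\frac12-o(1))\ln T/\beta_T$.
Thus $\Phi_s\ge(1-o(1))\Psi_s$ uniformly in $s$, which proves \eqref{lb1}.\hfill$\Box$

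\medskip\noindent\textbf{Proof of the corollaries.}
Let $\mu_t=t/p$. Then $A_t\to\tau^p$ as $t/T\to\tau\in(0,1)$, and $w_t\le w_T=p/(T+p)$ by Lemma~\ref{lem1}.
Dominated convergence gives
\[
\sqrt T\sum_{t=0}^T\frac{w_t}{2\sqrt{t+1}}\to\int_0^1\frac{1-\tau^p}{2\sqrt\tau\,(1-\tau)}\,d\tau .
\]
The substitution $\tau=r^2$ yields Corollary~\ref{c1}.
Corollary~\ref{c2} follows from the case $p=1$ and \eqref{lb2}.

In Corollary~\ref{c3}, monotonicity of $\mu$ and Bernoulli's inequality give $A_t\le\mu_T/(\mu_T+T-t)$ for $t<T$.
Together with $w_t\le w_T$, this yields
\[
\frac1{T-t+\mu_T}\le w_t\le\min\Big\{\frac1{T-t},\ \frac1{1+\mu_T}\Big\},\qquad0\le t<T .
\]
Hence $\sum_{t=0}^Tw_t=\ln\big(T/(1+\mu_T)\big)+O(1)$.
Replacing $\sqrt{t+1}$ by $\sqrt{T+1}$ changes the sum in \eqref{B} by at most
\[
\sum_{t=0}^{T-1}\frac1{T-t}\Big(\frac1{\sqrt{t+1}}-\frac1{\sqrt{T+1}}\Big)
\le\sum_{t=0}^{T-1}\frac1{(T+1)\sqrt{t+1}}=O(T^{-1/2}).
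\]
Theorems~\ref{th2} and~\ref{th3} now give the claim.\hfill$\Box$

\end{document}
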